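# MEASUREMENT THRESHOLDS AND MINIMAX LOWER BOUNDS FOR LOW-RANK DISTRIBUTION-VALUED POTENTIAL OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distribution-valued potential outcome is often seen through only $M$ draws from each of $n$ units. If units may differ arbitrarily, no fixed $M$ identifies its conditional Wasserstein barycenter. We study how far this conclusion can be improved for outcomes on a bounded interval whose quantile functions have conditional covariance of rank at most $r$. We prove that $2r+2$ draws identify the barycenter against all competing laws, and that $2r+1$ do not, in two cases: rank one with arbitrary shapes, and any rank with uniformly separated atoms, as on a finite measurement scale. We then show that identification does not give fast estimation. Even when units differ only by a random intercept, every estimator has worst-case contrast risk of order at least $1/\{M\log^2(nM)\}$. Under fixed overlap and Lipschitz dependence of the latent law on the covariates, this bound is attained for every fixed $M\ge4$. The minimax risk then has exact order $(\log n)^{-2}$ for random intercepts, and the same order up to a factor $(\log\log n)^2$ over all rank-one laws.

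## 1 INTRODUCTION

When each unit has its own response distribution, a treatment effect can be described by the difference between two conditional barycenter quantile functions. Anonymous (2026) develops representation learning and risk bounds for this contrast. Two of that paper's results concern the number of measurements per unit. Its Proposition B.1 shows that no bounded count identifies the contrast. Its Theorem 5.1 has a measurement term of order $M^{-1/2}$, so its consistency result requires growing counts.

The counterexample and the experiments of that paper lie at opposite extremes. In the counterexample, a quantile jump moves continuously across units, and the quantile covariance has infinite rank. In all three simulated families, units with equal covariates differ by a random intercept, and the rank is one. This suggests asking whether the rank determines how many measurements are needed, and what accuracy a fixed count can deliver.

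Two difficulties arise. First, rank is a linear condition on quantile functions, whereas the observed law is a polynomial in distribution functions. Even a rank-one model may mix a continuum of unknown measures, so results for finite mixtures do not apply. Second, the measures may have atoms and gaps, and their characteristic functions may vanish. The usual assumptions of deconvolution are unavailable, and $W_2$ is not equivalent to the weak distances that the data estimate directly.

In this paper, we construct statistics of a few measurements whose conditional means locate a unit within the latent family. A flat-extension argument turns these statistics into identification. A quantitative construction, combined with a quadratic surrogate for $W_2^2$, gives risk bounds. A pair of interlaced lattice laws shows that those bounds cannot be substantially improved.

We make three **contributions**:

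1. For rank one, and for rank $r$ with uniformly separated atoms, we find the exact measurement thresholds. They are $2r+1$ within the model and $2r+2$ against arbitrary alternatives.
2. For all $n$ and $M$, we prove a minimax lower bound of order $1/\{M\log^2(nM)\}$. It holds in a randomized experiment with a random intercept and irrelevant covariates.
3. Under fixed overlap and a Lipschitz condition on the latent law, we give one estimator for fixed $M\ge4$. It matches the lower bound for random intercepts, and matches it up to $(\log\log n)^2$ for general rank one.

## 2 Related Work

**Barycenters from sparse measurements.** Bigot et al. (2018) and Zhou & Müller (2024) analyze plug-in estimators whose consistency uses growing counts. Peng et al. (2026) prove nonidentification under bounded counts and restore identification with finite-dimensional models for the law of each value $F_Y(t)$. A recent preprint (arXiv:2612.35086) obtains minimax rates in both sample sizes on two compactly supported classes. We restrict the covariance rank and leave the mean, the directions of variation, and the law of the scores unknown.

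**Mixtures with grouped observations.** Vandermeulen & Scott (2019) give the closest identification result. A mixture of $m$ arbitrary measures is identified among mixtures of that size by $2m-1$ draws, and among all finite mixtures by $2m$ draws. Both counts are optimal, and they drop to three and four for linearly independent components. Such a mixture has rank at most $m-1$. In the cases we cover, $m$ can be replaced by one plus the rank, even with infinitely many components. Our examples for the necessity of the thresholds are the binomial examples of that literature. Hu & Schennach (2008) handle continuous latent variables with three measurements by assuming that certain operators are injective. We prove injectivity from the rank condition. The argument uses the flat-extension idea of Curto & Fialkow (1996) and a triangular moment recursion like that of Beran & Hall (1992).

**Deconvolution with repeated measurements.** Identification in the random-intercept model is classical and needs only two draws under suitable conditions (Kotlarski, 1967; Evdokimov & White, 2012). Li & Vuong (1998) derive rates under conditions on characteristic functions. Gassiat et al. (2022) allow unknown noise and obtain logarithmic rates for the density of the signal. Our target corresponds to the noise law, and our lower bound holds for every number of replicates. It uses Poisson summation for discrete Gaussians, as in Micciancio & Regev (2007), and is related to the loss of phase across spectral gaps in higher-order autocorrelations (Chazan & Weiss, 1970).

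## 3 Setup and Identification

**Units and measurements.** We use the observation model of Anonymous (2026), rescaled to $I=[0,1]$. Let $\mathcal P$ be the compact space of probability measures on $I$. Write $F_\mu$ and $Q_\mu$ for the distribution function and the left-continuous quantile function of $\mu$. With $\mathsf H=L^2(0,1)$, we have $W_2(\mu,\nu)=\|Q_\mu-Q_\nu\|_{\mathsf H}$.

The tuples $(X_i,A_i,Y_i(0),Y_i(1))$, $i\le n$, are independent and identically distributed, with $A_i\in\{0,1\}$ and $Y_i(a)\in\mathcal P$. We observe $X_i$, $A_i$, and $M$ conditionally independent draws $Z_{i1},\dots,Z_{iM}$ from $Y_i(A_i)$. Throughout, $(Y(0),Y(1))\perp A\mid X$ and $0<\mathbb P(A=1\mid X)<1$.

**Target and risk.** For a law $\Pi$ on $\mathcal P$, define
$$q_\Pi=\int Q_\mu\,\Pi(\mathrm d\mu),\qquad \Pi^{(M)}=\int\mu^{\otimes M}\,\Pi(\mathrm d\mu).$$
Let $\Pi_a(x)$ be the law of $Y(a)$ given $X=x$, and put $q_a^\star(x)=q_{\Pi_a(x)}$. The contrast and its risk are
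$$\Delta^\star=q_1^\star-q_0^\star,\qquad \mathcal E_\Delta(\widehat\Delta)=\int\|\widehat\Delta(x)-\Delta^\star(x)\|_{\mathsf H}^2\,P_X(\mathrm dx).$$
The observed law determines $\Pi_a(x)^{(M)}$ for both arms and almost every $x$. Identification can therefore be studied one conditional law at a time.

**Definition 3.1 (Rank and separation).** The *rank* of $\Pi$ is the rank of the covariance operator of $Q_Y$, where $Y\sim\Pi$. Equivalently, it is the least dimension of an affine subspace of $\mathsf H$ that contains $Q_Y$ almost surely. The law is a *random intercept* if $Q_Y-q_\Pi$ is almost surely a constant function. It is *separated* if, for some $s>0$, almost surely any two support points of $Y$ are at least $s$ apart.

Separation is automatic on a finite measurement scale, however fine. It also permits atom locations that vary continuously across units. Let $\mathcal L_1$ contain all laws of rank at most one. For $r\ge2$, let $\mathcal L_r$ contain the separated laws of rank at most $r$.

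**Theorem 3.2 (Identification from a fixed count).** *Let $r\ge1$ and suppose $\Pi^{(M)}=\Pi'^{(M)}$. Then $\Pi=\Pi'$ in each of the following cases:*

1. *$\Pi,\Pi'\in\mathcal L_r$ and $M\ge2r+1$.*
2. *$\Pi\in\mathcal L_r$, $\Pi'$ is arbitrary, and $M\ge2r+2$.*
3. *$\Pi$ has rank at most $r$ and is carried by finitely supported measures, $\Pi'$ is arbitrary, and $M\ge4r+2$.*

The counts do not depend on the number of atoms, their separation, or the number of mixture components. By the second statement, a law in $\mathcal L_r$ cannot be imitated by any law of higher rank. In particular, four measurements identify the contrast, among all latent laws, in each simulated family of Anonymous (2026).

**Proposition 3.3 (The first two counts are optimal).** *Let $r\ge1$. Two laws in $\mathcal L_r$ have different barycenters and the same law of $2r$ draws. A law in $\mathcal L_r$ and a law in $\mathcal L_{r+1}$ have different barycenters and the same law of $2r+1$ draws.*

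Appendix A proves both results.

## 4 A Minimax Lower Bound

**Assumption 4.1 (Overlap and regularity).** Covariates lie in $[0,1]^d$, and $\mathbb P(A=a\mid X)\ge\eta$ for both arms, where $0<\eta\le1/2$. For all $a,x,x'$, the laws $\Pi_a(x)$ and $\Pi_a(x')$ have a coupling with $\mathbb E\,W_2(Y,Y')\le L\|x-x'\|_2$.

This makes $q_a^\star$ an $L$-Lipschitz map. It is stronger than the condition of Anonymous (2026) on the target, which concerns only the barycenter.

Let $\mathcal C_1$ be the class of causal laws that satisfy Assumption 4.1 and for which every $\Pi_a(x)$ has rank at most one. Let $\mathcal C_{\rm int}\subset\mathcal C_1$ be the subclass in which every $\Pi_a(x)$ is a random intercept. For suitable $d,L,\eta$, the three simulated families belong to $\mathcal C_{\rm int}$. Define
$$\mathfrak R_{n,M}(\mathcal C)=\inf_{\widehat\Delta}\sup_{\mathcal C}\mathbb E\,\mathcal E_\Delta(\widehat\Delta),$$
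where the infimum is over all estimators.

**Theorem 4.2 (Lower bound for a random intercept).** *For all $n,M\ge1$,*
$$\mathfrak R_{n,M}(\mathcal C_{\rm int})\ \ge\ \frac{1}{600\,(M+1)\log^2\{100\,n(M+2)\}}.\tag{1}$$

Appendix B gives the proof. In one world, the intercept and the within-unit noise both lie on a lattice. In the other, both lie on its half-step translate. The measurements fall on the same lattice in both worlds and have nearly equal joint laws, while the barycenters are at least half a step apart.

Thus no fixed count gives a polynomial rate, whatever representation or bias correction is used. For $\alpha>0$, a worst-case risk of $n^{-\alpha}$ requires $M$ of order at least $n^\alpha/\log^2n$.

## 5 Estimator and Finite-Sample Analysis

### 5.1 Stability of the barycenter

Give $I^m$ the $\ell^1$ metric.

**Theorem 5.1 (Stability from four measurements).** *There is an absolute constant $C$ such that the following holds for every integer $k\ge2$. If $\Pi$ has rank at most one and $\Pi'$ is arbitrary, then*
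$$W_1(\Pi^{(4)},\Pi'^{(4)})\le k^{-Ck}\quad\Longrightarrow\quad\|q_\Pi-q_{\Pi'}\|_{\mathsf H}\le C/k.\tag{2}$$
*If $\Pi$ is a random intercept, $k^{-Ck}$ may be replaced by $e^{-Ck}$.*

Appendix C gives the proof. Because $\Pi'$ is unrestricted, an estimator need not impose the rank condition.

### 5.2 Error of the fitted estimator

Divide $[0,1]^d$ into $J^d$ equal cubes, with $J=\lceil n^{1/(2d)}\rceil$. For each cube and arm, let $\widehat P$ be the empirical law of $(Z_{i1},\dots,Z_{i4})$ over the corresponding units. Use any fixed law if there are no such units. Choose a law $\widehat\Pi$ on $\mathcal P$ with
$$W_1(\widehat\Pi^{(4)},\widehat P)\le\inf_\Pi W_1(\Pi^{(4)},\widehat P)+1/n.\tag{3}$$
Taking the first admissible member of a countable dense set makes the choice measurable. Predict $q_{\widehat\Pi}$ on that cube, and subtract the two arms.

**Theorem 5.2 (Contrast risk).** *For $n\ge16$ and $M\ge4$, this estimator satisfies*
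$$\sup_{\mathcal C_{\rm int}}\mathbb E\,\mathcal E_\Delta\le\frac{C}{\log^2n},\qquad \sup_{\mathcal C_1}\mathbb E\,\mathcal E_\Delta\le C\left(\frac{\log\log n}{\log n}\right)^2,\tag{4}$$
*where $C$ depends only on $d,L,\eta$. In addition, for every $M\ge1$,*
$$\mathfrak R_{n,M}(\mathcal C_{\rm int})\le C\{M^{-1}+n^{-2/(d+4)}\}.\tag{5}$$

By (1) and (5), the minimax risk for random intercepts is $M^{-1}$ up to a factor of order $\log^2n$ whenever $M\le n^{2/(d+4)}$. In this model and range, the exponent $1/2$ in the measurement term of Anonymous (2026) can be raised to one by changing the estimator, and no further.

### 5.3 Minimax risk with a fixed count

**Corollary 5.3.** *Fix $d,L,\eta,M$ and let $n\to\infty$. The risk $\mathfrak R_{n,M}(\mathcal C_1)$ tends to zero if and only if $M\ge3$. For $M\ge4$,*
$$\mathfrak R_{n,M}(\mathcal C_{\rm int})\asymp\frac1{\log^2n},\qquad \frac1{\log^2n}\lesssim\mathfrak R_{n,M}(\mathcal C_1)\lesssim\left(\frac{\log\log n}{\log n}\right)^2.$$

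Appendix D proves Theorem 5.2 and Corollary 5.3.

## 6 Conclusion

For rank-one outcomes, and for separated discrete outcomes of any rank, the covariance rank determines exactly how many measurements guarantee identification of the barycenter contrast. Under Assumption 4.1, growing counts are unnecessary for consistency at rank one. They remain necessary for any polynomial minimax rate, even with a random intercept.

**Limitations and future work.** We do not know whether a count depending only on $r$ suffices for continuous outcomes of rank $r\ge2$, or whether $4r+2$ can be reduced in Theorem 3.2. Our upper bounds on risk concern rank one. There a factor $(\log\log n)^2$ remains between the bounds outside the random-intercept class, and we give no rate for $M=3$. We make no claim about the cost of computing (3).

## A IDENTIFICATION WITH A FIXED MEASUREMENT COUNT

Write $\mu(g)=\int g\,\mathrm d\mu$ and $\Pi f=\int f\,\mathrm d\Pi$. Let $V_m$ be the span of the functions $\mu\mapsto\mu(g_1)\cdots\mu(g_m)$ with $g_j\in C(I)$, and let $V_0$ be the constants. These spaces are nested, and their union is dense in $C(\mathcal P)$ by Stone–Weierstrass. The law $\Pi^{(m)}$ determines $\Pi f$ for $f\in V_m$. Call $\Pi$ *$m$-complete* if $V_m$ is dense in $L^2(\Pi)$.

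### A.1 From completeness to identification

**Lemma A.1.** *Suppose $\Pi$ is $m$-complete and $\Pi^{(M)}=\Pi'^{(M)}$. Then $\Pi=\Pi'$ if $M\ge2m+2$, or if $M\ge2m+1$ and $\Pi'$ is $m$-complete.*

*Proof.* First suppose both laws are $m$-complete and $M\ge2m+1$. Their inner products agree on $V_m$. The identity on $V_m$ therefore extends to a unitary map $U:L^2(\Pi)\to L^2(\Pi')$ with $U1=1$. For $g\in V_1$ and $f_1,f_2\in V_m$, we have $\Pi(gf_1f_2)=\Pi'(gf_1f_2)$. Multiplication by $g$ is bounded, so density gives $U(gf)=gUf$ for all $f\in L^2(\Pi)$. Hence $U$ fixes every finite product of elements of $V_1$. Taking inner products with $1$ shows that the laws agree on every $V_j$, so they are equal.

Now let $\Pi'$ be arbitrary and $M\ge2m+2$. The two norms agree on $V_{m+1}$. Thus the closure of $V_m$ in $L^2(\Pi')$ contains $V_{m+1}$, and is consequently invariant under multiplication by $V_1$. It then contains every $V_j$. So $\Pi'$ is $m$-complete, and the first case applies. □

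### A.2 Rank one

For a function $G$ on $I^m$, put $\|G\|_{\rm BL}=\|G\|_\infty+\operatorname{Lip}(G)$.

The support of a rank-one law is a compact subset of a line in $\mathsf H$. Let $\mu_0,\mu_1$ be its endpoints. The law is carried by the measures $\mu_\xi$ with
$$Q_{\mu_\xi}=q+\xi\phi,\qquad q=Q_{\mu_0},\quad\phi=Q_{\mu_1}-Q_{\mu_0},\quad \xi\in[0,1].$$
Order the endpoints so that $\epsilon:=\int_0^1\phi_+\ge\|\phi\|_1/2>0$.

**Lemma A.2.** *For each $j\ge1$, there is a function $g_j$ with $\mu_\xi(g_j)=\xi^j$ for all $\xi\in[0,1]$ and $\|g_j\|_{\rm BL}\le(12j/\|\phi\|_1)^j$.*

*Proof.* Ordinary moments need not suffice, because odd powers of $\phi$ can integrate to zero. We isolate the mass that moves to the right. Let $T=\{t:F_{\mu_0}(t)>F_{\mu_1}(t)\}$, and recall that $Q_\mu(u)\le t$ if and only if $u\le F_\mu(t)$. If $\phi(u)>0$, then $[Q_{\mu_0}(u),Q_{\mu_1}(u))$ lies in $T$. If $\phi(u)<0$, then $[Q_{\mu_1}(u),Q_{\mu_0}(u))$ is disjoint from $T$.

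Define $\gamma_j(t)=\int_0^tjy^{j-1}\mathbf 1_T(y)\,\mathrm dy-c_j$, choosing $c_j$ so that $\mu_0(\gamma_j)=0$. Then $\|\gamma_j\|_{\rm BL}\le2j$, and
$$\mu_\xi(\gamma_j)=\int_{\{\phi>0\}}\{(q+\xi\phi)^j-q^j\}\,\mathrm du=m_j\xi^j+\sum_{i=1}^{j-1}\binom ji\theta_{ij}\,m_i\xi^i .$$
Here $m_i=\int\phi_+^i\ge\epsilon^i$ by Jensen's inequality, and $\theta_{ij}=m_i^{-1}\int\phi_+^iq^{j-i}\in[0,1]$.

Set $\widetilde g_j=\gamma_j-\sum_{i=1}^{j-1}\binom ji\theta_{ij}\widetilde g_i$. By induction, $\mu_\xi(\widetilde g_j)=m_j\xi^j$. Induction also gives $\|\widetilde g_j\|_{\rm BL}\le3\cdot2^jj!$, since
$$2j+3\sum_{i=1}^{j-1}\binom ji2^ii!\le2^jj!\,\{1+3(\sqrt e-1)\}\le3\cdot2^jj!.$$
Take $g_j=\widetilde g_j/m_j$. Its norm is at most $(6j/\epsilon)^j$. □

Polynomials in $\xi$ are dense in $L^2(\Pi)$. Hence every law of rank at most one is $1$-complete, the rank-zero case being trivial.

### A.3 Discrete outcomes of any rank

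We use the following form of disintegration. Let $\lambda$ be a finite signed measure on $\mathcal P$ or $\mathcal P\times I$, and let $\ell$ be a real Borel map. Suppose that $\int f(\mu)\mathbf 1(\ell\in B)\,\mathrm d\lambda=0$ for all $f\in V_m$ and all Borel $B$. Then almost every fiber of $\lambda$ along $\ell$ annihilates $V_m$. To see this, disintegrate $|\lambda|$, multiply by the sign of $\lambda$, and test on a countable uniformly dense subset of $V_m$.

**Lemma A.3.** *Let $S$ be a Borel set of finitely supported measures whose quantile functions have an affine hull of dimension at most $r$. Let $\lambda$ be a finite signed measure carried by $S$.*

1. *If all supports are $s$-separated for one $s>0$ and $\lambda$ annihilates $V_r$, then $\lambda=0$.*
2. *If $\lambda$ annihilates $V_{2r}$, then $\lambda=0$.*

*Proof.* The affine hull is generated by finitely many step functions. Hence there is a common finite partition of $(0,1)$ into intervals of lengths $w_j>0$ such that every $\mu\in S$ has the form
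$$\mu=\sum_jw_j\delta_{\ell_j(\mu)},\qquad\ell_1(\mu)\le\ell_2(\mu)\le\cdots .$$
Each $\ell_j$ is an affine function of $Q_\mu$.

*Part 1.* We induct on $r$. If $S$ has at most one element, the claim follows because $\lambda$ annihilates constants. This covers $r=0$.

Otherwise, let $j$ be the first index for which $\ell=\ell_j$ is not constant on $S$. Put $\nu_\mu=\sum_{i\ge j}w_i\delta_{\ell_i(\mu)}$. The difference $\mu-\nu_\mu$ is a fixed measure, so
$$\int f(\mu)\,\nu_\mu(B)\,\lambda(\mathrm d\mu)=0\qquad\text{for }f\in V_{r-1}\text{ and Borel }B.\tag{6}$$
The measure $\nu_\mu$ has an atom of mass $w(\mu)\ge w_j$ at $\ell(\mu)$, and no other mass below $\ell(\mu)+s$.

Suppose $\lambda\ne0$, and let $t_0$ be the essential infimum of $\ell$ under $|\lambda|$. For $|\lambda|$-almost every $\mu$ and every Borel $B\subset[t_0,t_0+s)$,
$$\nu_\mu(B)=w(\mu)\mathbf 1(\ell(\mu)\in B).$$
The measure $\lambda'=w\,\mathbf 1(\ell<t_0+s)\,\lambda$ is nonzero. By (6), almost every fiber of $\lambda'$ along $\ell$ annihilates $V_{r-1}$. Each fiber is carried by a set $S\cap\{\ell=t\}$, which has affine dimension at most $r-1$. The fibers vanish by induction, contradicting $\lambda'\ne0$.

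*Part 2.* We prove the following claim by induction on $p$. If $\lambda$ annihilates $V_{r+p}$ and is carried by finitely many affine subspaces of the hull, each of dimension at most $p$, then $\lambda=0$. Taking $p=r$ finishes the proof.

For $p=0$, the measure is carried by a finite set, and Part 1 applies. Let $p\ge1$. Whenever some $\ell_j$ is constant on one of the subspaces, record its value there, and let $T$ be the resulting finite set. Disintegrate
$$\mathbf 1(t\notin T)\,\mu(\mathrm dt)\,\lambda(\mathrm d\mu)$$
along $t$. Almost every fiber annihilates $V_{r+p-1}$. It is carried by the intersections of the subspaces with the sets $\{\ell_j=t\}$. Since $t\notin T$, these intersections have dimension at most $p-1$. The fibers therefore vanish.

It follows that $|\lambda|$-almost every $\mu$ is supported in $T$. Only finitely many members of $S$ have this property, so the case $p=0$ gives $\lambda=0$. □

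*Proof of Theorem 3.2.* If $f\in L^2(\Pi)$ is orthogonal to $V_m$, the signed measure $f\Pi$ annihilates $V_m$. Lemmas A.2 and A.3 thus show that laws in $\mathcal L_r$ are $r$-complete, and that the law in the third statement is $2r$-complete. Apply Lemma A.1. □

### A.4 Necessity of the counts

*Proof of Proposition 3.3.* For $i=0,\dots,M+1$, let $t_i=i/(M+1)$ and $\beta_i=(1-t_i)\delta_0+t_i\delta_1$. Give $\beta_i$ the weight $2^{-M}\binom{M+1}i$. The even indices define one separated probability law, and the odd indices define another.

An $(M+1)$st finite difference annihilates polynomials of degree at most $M$, so both give the same law of $M$ draws. If $T$ denotes the random value $t_i$, the barycenter quantile is $u\mapsto\mathbb P(T>1-u)$. It determines the law of $T$, so the barycenters differ.

For $M=2r$, each law has $r+1$ components and hence rank at most $r$. For $M=2r+1$, the odd law has $r+1$ components and the even law has $r+2$. □

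## B PROOF OF THE LOWER BOUND

*Proof of Theorem 4.2.* Set
$$\Lambda=\log\{100n(M+2)\},\quad\epsilon=e^{-\Lambda},\quad\sigma^2=\frac1{32\Lambda},\quad\tau^2=\frac{\sigma^2}{M+1},\quad h^2=\frac{\tau^2}\Lambda .$$
Let $\varphi_s$ be the $N(0,s^2)$ density, and let $G_b=h(\mathbb Z+b/2)$ for $b\in\{0,1\}$. For $s\ge\tau$ and $y\in\mathbb R$, Poisson summation gives
$$\Big|h\sum_{x\in G_b}\varphi_s(x-y)-1\Big|\le2\sum_{l\ge1}e^{-2\pi^2l^2s^2/h^2}\le\epsilon.\tag{7}$$

**Two nearly equal observed laws.** Let $\rho_b$ be the probability on $G_b$ with masses $h\varphi_\sigma(x)/c_b$. By (7), $|c_b-1|\le\epsilon$. Draw $\xi,e_1,\dots,e_M$ independently from $\rho_b$. For either $b$, the vector $(\xi+e_j)_{j\le M}$ lies in $(h\mathbb Z)^M$.

Completing the square gives
$$\varphi_\sigma(x)\prod_{j=1}^M\varphi_\sigma(z_j-x)=g(z)\,\varphi_\tau(x-\bar z),\qquad\bar z=\frac{\sum_jz_j}{M+1},$$
where $g>0$ does not depend on $x$. The probability of $z\in(h\mathbb Z)^M$ is therefore
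$$p_b(z)=c_b^{-(M+1)}h^Mg(z)\cdot h\sum_{x\in G_b}\varphi_\tau(x-\bar z).$$
By (7),
$$p_1/p_0\ge\{(1-\epsilon)/(1+\epsilon)\}^{M+2}\ge1-2(M+2)\epsilon.$$
The total variation distance between $p_0$ and $p_1$ is thus at most $2(M+2)\epsilon$.

**Bounded support.** Completing the square and using (7) again gives $\int e^{tx}\rho_b(\mathrm dx)\le2e^{t^2\sigma^2/2}$ for all real $t$. Chernoff's bound yields
$$\rho_b(|x|>1/4)\le4e^{-1/(32\sigma^2)}=4\epsilon.$$
Let $\bar\rho_b$ be $\rho_b$ conditioned on $[-1/4,1/4]$. Using $\bar\rho_b$ for all $M+1$ variables changes each $p_b$ by at most $4(M+1)\epsilon$ in total variation. The two resulting laws are within $10(M+2)\epsilon$ of each other.

**The causal model.** Let $X$ be uniform, let $A$ be an independent fair coin, and set $Y(0)=\delta_0$. In world $b$, draw $\xi\sim\bar\rho_b$ independently of $(X,A)$, and let $Y(1)$ be $\bar\rho_b$ translated by $1/2+\xi$. Both worlds belong to $\mathcal C_{\rm int}$. The laws of the full sample are within $10n(M+2)\epsilon=1/10$ in total variation.

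By symmetry, $\mathbb E\xi=0$, so $\Delta^\star_b=1/2+Q_{\bar\rho_b}$. The sets $G_0$ and $G_1$ are $h/2$ apart. Hence $\|\Delta_0^\star-\Delta_1^\star\|_{\mathsf H}\ge h/2$, and the two losses of any estimate sum to at least $h^2/8$. Integrating against the minimum of the two sample laws shows that the larger risk is at least
$$\frac9{10}\cdot\frac{h^2}{16}=\frac{9}{5120\,(M+1)\Lambda^2}\ge\frac1{600\,(M+1)\Lambda^2}.\qquad\square$$

## C STABILITY FROM FOUR MEASUREMENTS

A *test of degree $m$ and size at most $b$* is a function $f(\mu)=\int G\,\mathrm d\mu^{\otimes m}$ with $\|G\|_{\rm BL}\le b$. Under products, degrees add and size bounds multiply. Size is subadditive under sums and integrals. If $m\le4$, then
$$|\Pi f-\Pi'f|\le b\,\delta,\qquad\delta:=W_1(\Pi^{(4)},\Pi'^{(4)}).\tag{8}$$
All constants in this appendix are absolute.

### C.1 A quadratic surrogate for the transport cost

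We use the inequality $W_2(\mu,\widetilde\nu)\le2\|\mu-\widetilde\nu\|_{\dot H^{-1}(\widetilde\nu)}$ of Peyre (2018). On the line, if $\widetilde\nu$ has distribution function $\widetilde F$ and positive density $\widetilde f$, it gives
$$W_2^2(\mu,\widetilde\nu)\le4\int_{\mathbb R}\frac{(F_\mu-\widetilde F)^2}{\widetilde f}\,\mathrm dt.\tag{9}$$

**Lemma C.1.** *For $h\in(0,1]$ and $\nu\in\mathcal P$, there is a nonnegative test $R_\nu$ of degree two and size at most $Ch^{-3}$ such that, for all $\mu\in\mathcal P$,*
$$W_2^2(\mu,\nu)\le8R_\nu(\mu)+2h^2,\tag{10}$$
$$R_\nu(\mu)\le Ch^2(1+\|Q_\mu-Q_\nu\|_\infty/h)^5,\tag{11}$$
$$R_\nu(\mu)\le Ch^2+Ch^{-3}\|Q_\mu-Q_\nu\|_1.\tag{12}$$

*Proof.* The density $\kappa(x)=\frac32(1+|x|)^{-4}$ has second moment one. Write $\mathcal K$ for its distribution function. Let $\widetilde\nu$ be the convolution of $\nu$ with $h^{-1}\kappa(\cdot/h)$, and let $R_\nu(\mu)$ be the integral in (9). Since $W_2(\nu,\widetilde\nu)\le h$, the triangle inequality proves (10).

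Put $x_u=(t-Q_\nu(u))/h$ and $v_u=(Q_\mu(u)-Q_\nu(u))/h$. Then
$$F_\mu(t)-\widetilde F(t)=\int_0^1\{\mathbf 1(x_u\ge v_u)-\mathcal K(x_u)\}\,\mathrm du,\qquad\widetilde f(t)=\int_0^1h^{-1}\kappa(x_u)\,\mathrm du.$$
Cauchy–Schwarz in $u$ and a change of variable give
$$R_\nu(\mu)\le h^2\int_0^1\!\int_{\mathbb R}\frac{\{\mathbf 1(x\ge v_u)-\mathcal K(x)\}^2}{\kappa(x)}\,\mathrm dx\,\mathrm du .$$
The integrand is at most $(1+|x|)^4$ for $|x|\le|v_u|$, and equals $\frac16(1+|x|)^{-2}$ elsewhere. This proves (11).

On $I$ we have $1/\widetilde f\le Ch^{-3}$. Therefore
$$R_\nu(\mu)\le2R_\nu(\nu)+Ch^{-3}\int_I|F_\mu-F_\nu|.$$
The last integral equals $\|Q_\mu-Q_\nu\|_1$, which proves (12).

Finally, $R_\nu$ has the kernel
$$G(y,y')=\int_{\mathbb R}\frac{\{\mathbf 1(y\le t)-\widetilde F(t)\}\{\mathbf 1(y'\le t)-\widetilde F(t)\}}{\widetilde f(t)}\,\mathrm dt.$$
The integral over $I$ has BL norm at most $Ch^{-3}$. The remaining integral is a constant bounded by $R_\nu(\nu)\le Ch^2$. □

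### C.2 Localization along a curve

**Lemma C.2.** *Let $k\ge2$ be an integer, let $B\ge1$, and let $E\subset[0,1]$ be a closed interval. Suppose $\Pi$ is carried by measures $\nu_\zeta\in\mathcal P$, $\zeta\in E$, with*
$$\|Q_{\nu_\zeta}-Q_{\nu_{\zeta'}}\|_\infty\le3|\zeta-\zeta'|.$$
*Suppose also that for $0\le j<8k$ there are functions $g_j$ with $\nu_\zeta(g_j)=\zeta^j$ on $E$ and $\|g_j\|_{\rm BL}\le B$. If $\delta\le(Be^k)^{-4}k^{-5}$, then $\|q_\Pi-q_{\Pi'}\|_{\mathsf H}\le C/k$.*

*Proof.* Fix a real Schwartz function $\chi$ with $\|\chi\|_2=1$ and Fourier transform supported in $[-1,1]$. Plancherel's theorem gives $\|\chi^{(j)}\|_2\le1$ for every $j$. For $z\in\mathbb R$, define the degree-one test
$$S_z(\mu)=\sum_{j<8k}\frac{k^j}{j!}\,\chi^{(j)}(-z)\,\mu(g_j).$$
As a function of $z$, its size has $L^2$ norm at most $Be^k$. Taylor's theorem in $L^2(\mathrm dz)$ gives, for $\zeta\in E$,
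$$\|S_z(\nu_\zeta)-\chi(k\zeta-z)\|_{L^2(\mathrm dz)}\le\frac{k^{8k}}{(8k)!}\le e^{-8k}.\tag{13}$$

Put $h=1/k$ and $b=B^2e^{2k}$. Let $\pi(z)$ be the point of $E$ nearest to $z/k$. Write $Q_z$ for the quantile function of $\nu_{\pi(z)}$, and $R_z$ for its test from Lemma C.1. Define
$$N=\int S_z^2\,\mathrm dz,\qquad\Theta=\int S_z^2R_z\,\mathrm dz,\qquad\Xi=\int S_z^2Q_z\,\mathrm dz.$$
The tests $(N-1)^2$ and $\Theta$ have degree four and sizes at most $4b^2$ and $Cbk^3$, respectively. For a unit vector $w\in\mathsf H$, the test $\langle\Xi,w\rangle$ has degree two and size at most $b$.

On the curve, (13) gives $|N-1|\le3e^{-8k}$. Since $|\zeta-\pi(z)|\le|\zeta-z/k|$ and $R_z\le Ck^3$, equations (11) and (13) also give
$$\Theta(\nu_\zeta)\le Ch^2\int\chi(y)^2(1+3|y|)^5\,\mathrm dy+Ck^3e^{-16k}\le Ch^2.$$
By (8) and the assumption on $\delta$, both $P=\Pi$ and $P=\Pi'$ satisfy
$$P(N-1)^2\le Ch^2,\qquad P\Theta\le Ch^2.$$
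Likewise, $\|\Pi\Xi-\Pi'\Xi\|_{\mathsf H}\le b\delta\le h$.

For every $\mu\in\mathcal P$,
$$\|Q_\mu-\Xi(\mu)\|_{\mathsf H}\le|N(\mu)-1|+\int S_z(\mu)^2\,\|Q_\mu-Q_z\|_{\mathsf H}\,\mathrm dz.$$
Integrating against $P$ and applying Cauchy–Schwarz and (10), we obtain
$$\|q_P-P\Xi\|_{\mathsf H}\le P|N-1|+\{PN\,(8P\Theta+2h^2PN)\}^{1/2}\le Ch.$$
The triangle inequality completes the proof. □

*Proof of Theorem 5.1.* First let $\Pi$ be a random intercept, which includes rank zero. It is carried by the translates of some $\mu_0$ by $\xi\in[0,c]$, where $c\le1$ and all these translates lie in $\mathcal P$. Use the parameter $\zeta=e^{-\xi}$, for which $|\xi-\xi'|\le e|\zeta-\zeta'|$. The functions
$$g_j(t)=e^{-jt}\Big/\int e^{-jy}\mu_0(\mathrm dy)$$
satisfy $\nu_\zeta(g_j)=\zeta^j$ and $\|g_j\|_{\rm BL}\le(1+j)e^j\le e^{2j}$. Lemma C.2 applies with $B=e^{16k}$, so $\delta\le e^{-Ck}$ suffices.

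For a general rank-one law, use the notation of Appendix A.2 and take $\zeta=\xi$. The Lipschitz condition holds because $|\phi|\le1$. If $\|\phi\|_1\ge k^{-5}$, Lemma A.2 permits $B=(96k^6)^{8k}$. Thus $\delta\le k^{-Ck}$ suffices.

If $\|\phi\|_1<k^{-5}$, apply (12) with $h=1/k$ to get $\Pi R_{\mu_0}\le Ck^{-2}$. For $\delta\le k^{-5}$, equation (8) gives the same bound under $\Pi'$. By (10) and Jensen's inequality, both barycenter quantiles lie within $C/k$ of $Q_{\mu_0}$. □

## D PROOFS OF THE RISK BOUNDS

Constants here depend only on $d,L,\eta$. For $N\ge1$ independent draws from any law on $I^m$, with $m\in\{3,4\}$, the empirical law has expected $W_1$ error at most $CN^{-1/m}$ (Fournier & Guillin, 2015). On a bounded interval, the corresponding bound is $CN^{-1/2}$.

*Proof of Theorem 5.2.* Fix an arm $a$. For a cube $D$ with $p_D=P_X(D)>0$, the number $N_D$ of its units in arm $a$ is binomial with success probability at least $\eta p_D$. Hence $\mathbb E(N_D+1)^{-1}\le(n\eta p_D)^{-1}$. For $0<\gamma<1$, Jensen's and Hölder's inequalities give
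$$\sum_Dp_D\,\mathbb E(N_D+1)^{-\gamma}\le\{J^d/(n\eta)\}^{\gamma}.\tag{14}$$

Given $N_D$, the measurement vectors in this cube and arm are independent draws from a mixture of the laws $\Pi_a(x')^{(4)}$, $x'\in D$. By Assumption 4.1, this mixture is within $4L\sqrt d/J$ of $\Pi_a(x)^{(4)}$ in $W_1$, for every $x\in D$.

Let $\delta(x)=W_1(\widehat\Pi^{(4)},\Pi_a(x)^{(4)})$, where $\widehat\Pi$ is fitted on the cube containing $x$. Equation (3) gives
$$\delta(x)\le2W_1(\widehat P,\Pi_a(x)^{(4)})+1/n.$$
For an independent test covariate $X$, it follows that
$$\mathbb E\,\delta(X)\le C\{J^{-1}+(J^d/n)^{1/4}+1/n\}\le Cn^{-c},\qquad c=\min\{1/8,\,1/(2d)\}.$$

By Markov's inequality, $\delta(X)\le n^{-c/2}$ outside an event of probability $Cn^{-c/2}$. On the good event, apply Theorem 5.1. Take $k$ to be the integer part of a small multiple of $\log n$ for $\mathcal C_{\rm int}$, or of $\log n/\log\log n$ for $\mathcal C_1$. On the remaining event, the squared error is at most one. The contrast risk is at most twice the sum of the two arm risks. This proves (4), after enlarging $C$ to cover bounded $n$.

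For (5), take $J=\lceil n^{1/(d+4)}\rceil$, and let $\bar Z_i$ be the mean of the $M$ measurements of unit $i$. In each cube and arm, estimate $q_a^\star$ by the average of the $\bar Z_i$ plus the empirical quantile function of the residuals $Z_{i1}-\bar Z_i$. Use zero if there are no units.

Under a random intercept, $Z_{i1}$ minus the mean of $Y_i$ has the law of the centered conditional barycenter. Replacing that mean by $\bar Z_i$ changes the law by at most $1/(2\sqrt M)$ in $W_2$. Centered barycenters are $L$-Lipschitz in $x$, and $W_2^2$ is convex under mixtures. The residual law in $D$ is therefore within $C(M^{-1/2}+J^{-1})$ of the centered barycenter at each $x\in D$.

Residuals lie in $[-1,1]$, where $W_2^2\le2W_1$. Given $N_D$, their empirical law thus contributes expected squared error at most $C(N_D+1)^{-1/2}$. The estimated mean contributes at most $C\{J^{-2}+(N_D+1)^{-1}\}$. By (14), the risk is at most
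$$C\{M^{-1}+J^{-2}+(J^d/n)^{1/2}\},$$
which proves (5). □

*Proof of Corollary 5.3.* The rates for $M\ge4$ follow from Theorems 4.2 and 5.2.

For $M\le2$, take the first pair of laws in Proposition 3.3 with $r=1$ as the treated outcomes in the randomized design of Appendix B. The two worlds lie in $\mathcal C_1$, have identical observed laws, and have different contrasts. The risk is therefore bounded away from zero.

Let $M=3$. The covariance operator is continuous in $\Pi$, and rank is lower semicontinuous. Hence $\mathcal L_1$ is a compact set of laws. By Theorem 3.2, the continuous map $\Pi\mapsto\Pi^{(3)}$ is injective on it. Consequently, $q_\Pi$ is a uniformly continuous function of $\Pi^{(3)}$ on this class. Use three measurements in (3), and restrict the minimization to $\mathcal L_1$. The proof of (4) shows that $\delta(X)\to0$ in probability, uniformly over $\mathcal C_1$. Uniform continuity and boundedness of the loss give $\mathfrak R_{n,3}(\mathcal C_1)\to0$. □
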